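\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reach}{reach}
\def \R {\mathbb{R}}
\def \Z {\mathbb{Z}}
\def \P {\mathbb{P}}
\def \EE {\mathcal{E}}
\def \FF {\mathcal{F}}
\def \NN {\mathcal{N}}
\def \e {\varepsilon}
\def \x {\mathbf{x}}
\def \Id {\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Shortcuts and detours in the graphs of hyperplane tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An arrangement of $m$ hyperplanes cuts a subset $K$ of the sphere into cells, which form a subgraph of the Hamming cube. We ask how large $m$ must be for distances in this graph to reproduce the lengths of shortest paths in $K$. For connected sets of reach at least $\tau$ and Gaussian mean width at most $w$, we show that relative accuracy $\delta$ at distances above $\tau$ can require $m \gtrsim \tau^{-3}\delta^{-7/2}w^2$. This holds for all small $\delta,\tau$ and $w^2 \gtrsim \log(1/\delta\tau)$, and it applies to every arrangement, random or not. The bound is sharp in the following sense: this many random hyperplanes give accuracy $O(\delta)$ in the mean for each pair of points, and for all pairs at once if paths may make short jumps. Without jumps, random hyperplanes can fail on some pair even when $m$ is exponential in $w^2$.
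\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a subset of the unit sphere $S^{n-1}$, cut into cells by $m$ hyperplanes. A traveller who must stay in $K$ pays $1/m$ each time a hyperplane is crossed. How many hyperplanes are needed for the price of the cheapest route between two points to reflect the length of the shortest one?

By an arrangement we mean $m$ distinct hyperplanes $a_1^\perp,\dots,a_m^\perp$, and we let $A$ be the matrix with rows $a_i$. Write $d_A(x,y)$ for the proportion of indices $i$ with $\sign\ip{a_i}{x} \ne \sign\ip{a_i}{y}$, and $d(x,y)$ for the angle between $x$ and $y$ divided by $\pi$. Plan and Vershynin \cite{PV} proved that $m \ge C\delta^{-6}w(K)^2$ random hyperplanes are likely to form a {\em $\delta$-uniform tessellation}, which means that $|d_A-d| \le \delta$ on $K \times K$. Here
$$
w(K) = \E\sup_{x \in K}|\ip{g}{x}|, \qquad g \sim \NN(0,I_n),
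$$
is the Gaussian mean width.

They also introduced the {\em tessellation graph} of $K$. Its vertices are the sign vectors $\sign Ax$, $x \in K$, and two of them are adjacent if they differ in one coordinate. In \cite[Section~1.2]{PV} the distance in this graph is identified with the number of separating hyperplanes, and $K$ is concluded to be almost isometric to the graph. The identification is valid for convex sets and generic hyperplanes. In a curved set a path may be forced to cross a hyperplane several times, and the conclusion of \cite{PV} then concerns the Hamming metric on the vertices. The subject of this paper is how far it extends to the path metric of the graph.

Let $\rho_A(x,y)$ be the graph distance between $\sign Ax$ and $\sign Ay$ divided by $m$. It should be compared with the {\em intrinsic distance} $\rho(x,y)$, the length of a shortest path from $x$ to $y$ in $K$ divided by $\pi$. We also consider paths with jumps. For $r \ge 1/m$, put
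$$
\rho_A^r(x,y) = \inf\Big\{\sum_{k=1}^q d_A(x_{k-1},x_k) :\; x_k \in K,\ x_0=x,\ x_q=y,\ d_A(x_{k-1},x_k) \le r\Big\}.
$$
Then $d_A \le \rho_A^r \le \rho_A^{1/m} = \rho_A$.

We measure the regularity of $K$ by its {\em reach} \cite{Fed}, the largest $\tau$ such that each point of $\R^n$ at distance less than $\tau$ from $K$ has a unique nearest point in $K$.

\begin{definition}[Accuracy]
A function $\sigma$ on $K \times K$ is {\em $(\delta,\tau)$-accurate} if
$$
|\sigma(x,y)-\rho(x,y)| \le \delta\max(\rho(x,y),\tau), \quad x,y \in K.
$$
\end{definition}

Our main result is a lower bound that holds even for hyperplanes designed with full knowledge of $K$. Throughout, $C$ and $c$ are positive absolute constants.

\begin{theorem}[Shortcuts in every arrangement] \label{thm:lower}
Let $\delta,\tau \in (0,c)$ and $w \ge C\sqrt{\log(1/\delta\tau)}$. There exist $n$ and a compact connected set $K \subset S^{n-1}$ with $\reach(K) \ge \tau$ and $w(K) \le w$ that has the following property. For every arrangement of
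$$
m \le c\,\tau^{-3}\delta^{-7/2}w^2
$$
hyperplanes there are pairs $x,y$ and $x',y'$ in $K$, each at intrinsic distance between $1/4$ and $1/3$, such that
\begin{equation} \label{eq:two pairs}
\rho_A(x,y) \le (1-4\delta)\rho(x,y), \qquad d_A(x',y') \ge (1-\delta)\rho(x',y').
\end{equation}
In particular, $\lambda\rho_A^r$ is not $(\delta,\tau)$-accurate for any scaling factor $\lambda>0$ and any $r \ge 1/m$.
\end{theorem}

The set $K$ is a thin tube around a long closed curve, in a dimension polynomial in $w/\delta\tau$.

\begin{remark}[The role of reach]
Fix a small $\delta$, let $w$ be large and take $\tau=\exp(-cw^2)$. Theorem~\ref{thm:lower} gives a connected set of mean width at most $w$ that requires $\exp(cw^2)$ hyperplanes. So no bound polynomial in the mean width is possible without a regularity assumption.
\end{remark}

\subsection{Optimality}

Random hyperplanes match Theorem~\ref{thm:lower} in all three parameters, with no logarithmic loss.

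\begin{theorem}[Graphs of random tessellations] \label{thm:upper}
Let $\delta,\tau \in (0,1]$, and let $K \subseteq S^{n-1}$ be compact and connected with $\reach(K) \ge \tau$. Let
$$
m \ge C\tau^{-3}\delta^{-7/2}w(K)^2
$$
and let $A$ be an $m \times n$ matrix with independent $\NN(0,1)$ entries.
\begin{enumerate}[(a)]
\item With probability at least $1-\exp(-c\tau^2\delta^3m)$, the function $\rho_A^r$ with $r=c_0\tau\sqrt{\delta}$ is $(\delta,\tau)$-accurate, where $c_0>0$ is an absolute constant. On this event the tessellation graph has no shortcuts:
$$
\rho_A(x,y) \ge \rho(x,y)-\delta\max(\rho(x,y),\tau), \quad x,y \in K.
$$
\item For each pair $x,y \in K$ one has $\E|\rho_A(x,y)-\rho(x,y)| \le 3\delta\max(\rho(x,y),\tau)$.
\end{enumerate}
\end{theorem}

\subsection{Detours}

It is natural to hope that the jumps in part (a) are unnecessary. They cannot be removed, even for curves of constant reach.

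\begin{theorem}[Detours in random tessellations] \label{thm:detours}
For every $m \ge C$ there exist $n$ and a closed curve $K \subset S^{n-1}$ with $\reach(K) \ge c$ and $w(K) \le C\sqrt{\log m}$ that has the following property. If $A$ is an $m \times n$ matrix with independent $\NN(0,1)$ entries, then with probability at least $1-\exp(-cm)$ there are $x,y \in K$ with
$$
\rho(x,y) \le 1 \quad\text{and}\quad \rho_A(x,y) \ge \rho(x,y)+c.
$$
\end{theorem}

Thus for small fixed $\delta$ and $\tau$, a number of random hyperplanes that makes $\rho_A$ itself accurate on all connected sets of reach at least $\tau$ and mean width at most $w$ must be at least $\exp(cw^2)$ when $w$ is large. We do not prove a matching upper bound for this problem.

\subsection{Related work: uniform tessellations}

Oymak and Recht \cite{OR} improved the factor $\delta^{-6}$ of \cite{PV} to $\delta^{-4}\log(1/\delta)$, and gave finer bounds in terms of covering numbers and local mean width. Dirksen, Mendelson and Stollenwerk \cite{DMS} showed that order $\delta^{-3}w(K)^2$ randomly shifted Gaussian hyperplanes may be necessary, and Dirksen and Strachan \cite{DS} proved this for Gaussian hyperplanes on the sphere. These lower bounds concern $d_A$ and a specific distribution of hyperplanes. They rest on the observation that a tiny ball of high dimension has enough room to flip the signs of many nearby hyperplanes. We use tubes for the same reason.

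The exponent $7/2$ does not come from a failure of uniformity. Corollary~\ref{cor:pairs} below shows that $C\delta^{-3}w(K)^2$ random hyperplanes already give a $\delta$-uniform tessellation.

\subsection{Related work: shortest paths in neighborhood graphs}

The metric $\rho_A^r$ is what the Isomap algorithm \cite{TSL} computes when it is given only the binary codes $\sign Ax$. The standard analysis of Isomap \cite{BSLT, AL} compares each step of a path with a chord of length about $\sqrt{\delta}$, for sets of constant reach. In our setting it would call for a $\delta^{3/2}$-uniform tessellation. This leads to the factor $\delta^{-9}$ with the bound of \cite{PV}, and by \cite{DS} no general bound for uniform Gaussian tessellations can bring it below $\delta^{-9/2}$. Theorem~\ref{thm:upper} gains another power of $\delta$ because the errors of consecutive steps largely cancel.

\subsection{Overview of the argument}

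The following heuristic explains the exponent. An arc of length $h$ and curvature $1/\tau$ turns by the angle $\theta=h/\tau$ and rises about $\theta h$ above its chord. About $mh$ hyperplanes cross it, and about $m\theta^2h$ of them cross it twice. To avoid the double crossings, it suffices to flatten the arc in the directions of these $m\theta^2h$ normals. This can be done within a ball of mean width $\theta h\sqrt{m\theta^2h}$, and it saves a fraction $\theta^2$ of the price. Setting $\theta^2=\delta$ gives $w^2=m\tau^3\delta^{7/2}$.

For arbitrary normals, flattening could create new crossings, and double crossings could come in large clusters. In Section~\ref{sec:lower} we deal with both difficulties by applying a suitable orthogonal projection to the bulge of a random arc. The set $K$, built in Section~\ref{sec:tube}, contains so many independent arcs that every arrangement meets one on which this succeeds.

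For Theorem~\ref{thm:upper} we bisect a path repeatedly. Its price is then the Hamming distance between its ends plus a sum of defects in the triangle inequality. In Section~\ref{sec:three} we show that these defects are much more stable than the distances themselves, and in Section~\ref{sec:upper} we sum them over scales. Theorem~\ref{thm:detours} is proved in Section~\ref{sec:detours}.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, the orthogonal projection onto a subspace $E$ is $P_E$, and $\Phi$ is the standard normal distribution function. We set $\sign(0)=1$ and $t_+=\max(t,0)$. The values of $C,c$ may vary, while numbered constants are fixed. We use Crofton's formula in the following form: the expected number of points at which a Gaussian hyperplane meets a simple rectifiable arc on the sphere is the length of the arc divided by $\pi$. In particular $\E d_A(x,y)=d(x,y)$ for Gaussian $A$.

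\section{A tube around a wavy curve} \label{sec:tube}

Fix an even integer $M \ge C$, an integer $N \ge 1$, and numbers
$$
h=\frac{1}{4N}, \qquad h \le \theta \le 1, \qquad \mu=\theta h.
$$
Define a wave made of parabolic bumps by
$$
\phi(kh+uh)=2(-1)^k\mu\,u(1-u), \quad k \in \Z,\ u \in [0,1].
$$
This function is $C^1$ and $1$-periodic, with $|\phi| \le \mu/2$, $|\phi'| \le 2\theta$ and $|\phi''|=4\theta/h$ almost everywhere.

Let $e_j,e_j'$ ($j \in \Z/M\Z$) be the standard basis of $\R^{2M}$, and let $p_0(j+t)=(1-t)e_j+te_{j+1}$, $t \in [0,1]$, be the closed polygon through the $e_j$. Fix a smooth $\chi:\R \to [0,1]$ that vanishes outside $[1/8,7/8]$ and equals $1$ on $J=[1/4,3/4]$. We round the corners of the polygon and put a wave on every other side:
$$
p(t)=4\int_{-1/8}^{1/8}p_0(t+u)\,du+\phi(t)\sum_{j \text{ even}}\chi(t-j)e_j', \quad t \in \R/M\Z.
$$
For $t \in J$ this gives
\begin{equation} \label{eq:sides}
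p(j+t)=\begin{cases}(1-t)e_j+te_{j+1}+\phi(t)e_j', & j \text{ even},\\ (1-t)e_j+te_{j+1}, & j \text{ odd}.\end{cases}
\end{equation}
Let $\pi L_j$ be the length of the curve $p/\|p\|$ on $j+J$. It depends only on the parity of $j$, and
$$
L_1=\pi^{-1}\arccos(3/5)=0.295\ldots, \qquad |L_0-L_1| \le C\theta.
$$

Given an $n \times 2M$ matrix $G$ and $\e \ge 0$, put $\Gamma(t)=Gp(t)/\|Gp(t)\|$. Let $K$ be the set of points of $S^{n-1}$ that make an angle at most $\e$ with some point of $\Gamma$.

\begin{lemma}[Geometry of the tube] \label{lem:tube}
Assume that all entries of $n^{-1}G^{\mathsf T}G-\Id$ are bounded in absolute value by $\zeta \le c$, and that $\e \le ch/\theta$. Then $K$ is compact and connected, and
\begin{enumerate}[(a)]
\item $\|\Gamma(t)-\Gamma(s)\| \ge c\min(1,|t-s|)$, where $|t-s|$ is the distance in $\R/M\Z$;
\item $\reach(K) \ge ch/\theta$;
\item $|\rho(\Gamma(j+\frac14),\Gamma(j+\frac34))-L_j| \le C(\zeta+\e\theta/h)$ for all $j$;
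\item $w(K) \le C\sqrt{\log M}+\e\sqrt{n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $p(t)$ involves only basis vectors with $|j-t|<2$. We have $1/2 \le \|p\| \le 2$, $\|p'\| \le C$, and $p'$ is Lipschitz with constant $C\theta/h$. The map $n^{-1/2}G$ preserves the norms of vectors with a bounded number of nonzero coordinates up to a factor $1 \pm C\zeta$. So $\Gamma$ is a well defined closed curve, and $\Gamma'$ is Lipschitz with constant $C\theta/h$.

(a) It suffices to check that $\dist(p(t),\R p(s)) \ge c\min(1,|t-s|)$. If $|t-s| \ge 4$, the two vectors are orthogonal. Otherwise, note that the numbers $\ip{p(t)}{e_j}$ form a probability distribution on the integers near $t$ with mean $t$. Hence the functional $\sum_{|j-s| \le 6}(j-s)\ip{\cdot}{e_j}$, whose norm is bounded, vanishes at $p(s)$ and equals $t-s$ at $p(t)$.

(b) By Taylor's formula and (a),
$$
\dist(\Gamma(t)-\Gamma(s),\R\Gamma'(s)) \le \frac{C\theta}{h}\min(1,|t-s|^2) \le \frac{1}{2\alpha}\|\Gamma(t)-\Gamma(s)\|^2
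$$
with $\alpha=ch/\theta \le 1$. By Federer's criterion \cite[Theorem~4.18]{Fed}, this inequality means that $\reach(\Gamma) \ge \alpha$. We may assume that $\e \le \alpha/2$. A point $v$ at distance less than $\sin(\alpha/2)$ from $K$ is nonzero and makes an angle less than $\alpha$ with $\Gamma$. It has the same nearest points in $K$ as $\bar v=v/\|v\|$, and $\bar v$ has a unique nearest point $\gamma$ in $\Gamma$. If $\bar v \notin K$, a nearest point of $K$ must lie on the great arc from $\bar v$ to $\gamma$, at angle $\e$ from $\gamma$. So it is unique, and $\reach(K) \ge \sin(\alpha/2)$.

(c) The speed of $\Gamma$ is $\dist(Gp',\R Gp)/\|Gp\|$, which is within a factor $1 \pm C\zeta$ of the speed of $p/\|p\|$. Since $M$ is large, the arc $\Gamma(j+J)$ is shorter than its complement in $\Gamma$. The nearest point map onto a set of reach at least $\alpha$ is Lipschitz with constant $\alpha/(\alpha-\e)$ on the $\e$-neighborhood of the set \cite[Theorem~4.8(8)]{Fed}. So a path in $K$ joining the ends of this arc is at least $1-\e/\alpha$ times as long as the arc.

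(d) The curve $\Gamma$ lies in a bounded multiple of the absolute convex hull of the $2M$ columns of $n^{-1/2}G$, whose norms are at most $2$. Hence $w(\Gamma) \le C\sqrt{\log M}$. Every point of $K$ is within distance $\e$ of $\Gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} by a projection argument} \label{sec:lower}

\subsection{A shortcut for a given arrangement}

In this step the hyperplanes are fixed and the arc is random. Let $g_0,g_1,g'$ be independent $\NN(0,I_n)$ vectors, and put
$$
P(t)=(1-t)g_0+tg_1+\phi(t)g', \quad t \in J.
$$

\begin{lemma}[Flattening the bumps] \label{lem:shortcut}
Let $h \le \theta \le c$, $w \ge 1$ and $m \le c\theta^{-4}h^{-3}w^2$. Let $a_1,\dots,a_m$ be arbitrary unit vectors in $\R^n$. One can construct a continuous curve $\tilde P:J \to \R^n$ with the same endpoints as $P$ so that the following event $\EE_A$ has probability at least $c_1\theta^2/2$. The endpoints lie on none of the hyperplanes $a_i^\perp$,
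\begin{equation} \label{eq:shortcut}
\sup_{t \in J}\|\tilde P(t)-P(t)\| \le \frac{w}{10}, \quad\text{and}\quad
S:=\frac1m\sum_{i=1}^m\big|\{t \in J:\ip{a_i}{\tilde P(t)}=0\}\big| \le (1-c_1\theta^2)L_0.
\end{equation}
\end{lemma}

\begin{proof}
The interval $J$ consists of $2N$ intervals $[kh,(k+1)h]$, and we modify $P$ on each of them separately. Fix one, and write
$$
P(kh+uh)=(1-u)x+uz+2\mu u(1-u)g, \quad u \in [0,1].
$$
Here $x=P(kh)$ and $z=P(kh+h)$ depend only on $g_0,g_1$, so $g=(-1)^kg'$ is independent of them.

{\em Step 1: choice of a projection.} Put $X_i=\ip{a_i}{x}$, $Z_i=\ip{a_i}{z}$ and
$$
I=\{i:\; X_i,Z_i \in [\mu,2\mu]\}, \qquad F_i=\{j \in I:\; |\ip{a_i}{a_j}| \le 1/2\}.
$$
The linear map that takes the standard normal vector $(\ip{a_i}{g_0},\ip{a_i}{g_1})$ to $(X_i,Z_i)$ has determinant $h$. So $i \in I$ exactly when this vector falls in a certain parallelogram of area $\mu^2/h=\theta^2h$, which lies in a disc of radius $C$ about the origin. Hence $\P\{i \in I\} \ge c\theta^2h$. If $|\ip{a_i}{a_j}| \le 1/2$, the joint density of the two normal vectors is bounded by $1$, and $\P\{i,j \in I\} \le (\theta^2h)^2$. It follows that
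$$
\E\big(|F_i| \,\big|\, i \in I\big) \le q/2, \quad\text{where } q=Cm\theta^2h.
$$
Call $i$ a {\em pivot} if $i \in I$ and $|F_i| \le q$. By Markov's inequality, each index is a pivot with probability at least $c\theta^2h$.

If there is no pivot, let $Q=\Id$. Otherwise let $i_0$ be the first pivot, and let $Q$ be the orthogonal projection whose kernel is spanned by $a_{i_0}$ and the vectors $a_j$, $j \in F_{i_0}$. In this case each $i \in I$ has either $Qa_i=0$ or $|\ip{a_i}{a_{i_0}}|>1/2$. Thus $Q$ depends only on $x,z$, and
\begin{equation} \label{eq:Q}
\dim\ker Q \le q+1, \qquad \|Qa_i\| \le \sqrt3/2 \quad\text{for every pivot } i.
\end{equation}
We define
$$
\tilde P(kh+uh)=(1-u)x+uz+2\mu u(1-u)Qg.
$$

{\em Step 2: counting crossings.} Condition on $x,z$; almost surely all $X_i,Z_i$ are nonzero. For $0<u<1$,
$$
\frac{\ip{a_i}{\tilde P(kh+uh)}}{u(1-u)}=\frac{X_i}{u}+\frac{Z_i}{1-u}+2\mu\xi, \qquad \xi \sim \NN(0,\sigma^2), \quad \sigma=\|Qa_i\| \le 1.
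$$
For $P$ the same formula holds with $\sigma=1$. If $X_iZ_i<0$, there is exactly one zero whatever $\sigma$ is. If $X_iZ_i>0$, the expected number of zeros is $2\Phi(-T/\sigma)$, read as $0$ when $\sigma=0$, where
$$
T=\frac{1}{2\mu}\min_{0<u<1}\Big(\frac{|X_i|}{u}+\frac{|Z_i|}{1-u}\Big)=\frac{(\sqrt{|X_i|}+\sqrt{|Z_i|})^2}{2\mu}.
$$
So passing from $P$ to $\tilde P$ does not increase the expected number of zeros for any $i$. For a pivot we have $2 \le T \le 4$, and by \eqref{eq:Q} the expected number drops by at least $2\Phi(-T)-2\Phi(-2T/\sqrt3) \ge c$.

By \eqref{eq:sides} and Crofton's formula, $\ip{a_i}{P}$ has $L_0$ zeros in $J$ on average. Summing over $i$ and over the $2N=1/(2h)$ intervals, and using $L_0 \le 1$, we get
$$
\E S \le L_0-2N\cdot c\theta^2h \le (1-2c_1\theta^2)L_0.
$$
By Markov's inequality, the second bound in \eqref{eq:shortcut} holds with probability at least $c_1\theta^2$.

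{\em Step 3: size of the modification.} On each interval $\|\tilde P-P\| \le \frac{\mu}{2}\|g-Qg\|$. By the assumptions, $\mu^2(q+1)=Cm\theta^4h^3+\mu^2 \le w^2/100$. Then \eqref{eq:Q} and Gaussian concentration give
$$
\P\Big\{\|g-Qg\|>\frac{w}{5\mu}\Big\} \le \exp\Big(-\frac{w^2}{200\mu^2}\Big) \le 200\mu^2.
$$
So the first bound in \eqref{eq:shortcut} fails with probability at most $100\theta^2h \le c_1\theta^2/2$.
\end{proof}

For the straight sides of the curve we use the event
$$
\FF_A=\Big\{d_A\big(\tfrac34g_0+\tfrac14g_1,\ \tfrac14g_0+\tfrac34g_1\big) \ge (1-\delta/2)L_1\Big\}.
$$
The random variable here is at most $1$ and has mean $L_1$. Therefore $\P(\FF_A) \ge \delta L_1/2 \ge \delta/8$.

\subsection{All arrangements at once}

Let $\delta,\tau,w$ be as in Theorem~\ref{thm:lower}. Put $\theta=\sqrt{5\delta/c_1}$, and choose $N$ so that $C_1\tau\theta \le h \le 2C_1\tau\theta$ for a large constant $C_1$. Since $\delta$ and $\tau$ are small, this is possible and $h \le \theta \le c$. Lemma~\ref{lem:shortcut} applies to every $m \le m_0:=c\tau^{-3}\delta^{-7/2}w^2$ and gives $\P(\EE_A) \ge \delta$. Set
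$$
n=\lceil(w/\delta\tau)^4\rceil, \qquad M=2n^{C_2}, \qquad \e=\frac{w}{2\sqrt n}, \qquad \zeta=\delta^{3/2},
$$
where $C_2$ is a large integer constant. Note that $m_0$, $N$ and $1/\delta$ are at most $n$. We regard $\EE_A$ as a set of triples $(g_0,g_1,g')$ and $\FF_A$ as a set of pairs $(g_0,g_1)$.

\begin{lemma}[A universal sample] \label{lem:sample}
There is an $n \times 2M$ matrix $G$ such that the entries of $n^{-1}G^{\mathsf T}G-\Id$ are bounded by $\zeta$ and the following holds. For every matrix $A$ with $m \le m_0$ unit rows, there are an even $j$ with $(Ge_j,Ge_{j+1},Ge_j') \in \EE_A$ and an odd $j'$ with $(Ge_{j'},Ge_{j'+1}) \in \FF_A$.
\end{lemma}

\begin{proof}
We use two standard results. First, if a family of sets is indexed by $k$ real parameters, and membership can be decided from the point and the parameters by one program that makes at most $t$ arithmetic operations and comparisons, then the family has VC dimension at most $Ckt$ \cite{GJ}. Second, for a family of VC dimension $V$ and $\alpha,\beta \in (0,1/2)$, an independent sample of size at least $C\alpha^{-1}(V\log(1/\alpha)+\log(1/\beta))$ meets all members of measure at least $\alpha$, with probability at least $1-\beta$ \cite{BEHW}.

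Fix $m \le m_0$. The families $\{\EE_A\}$ and $\{\FF_A\}$ are indexed by $mn \le n^2$ parameters, and membership can be decided in $n^C$ operations. Indeed, the pivots are found by comparisons, the vectors $Qg$ by the Gram--Schmidt process without normalization, and the zeros of a quadratic polynomial in an interval are counted by a bounded number of sign tests. The few real constants involved can be appended to the point as extra coordinates. So both families have VC dimension at most $n^C$, with $C$ independent of $C_2$.

Let $G$ have independent $\NN(0,1)$ entries. The $M/2$ triples with even $j$ are independent, and so are the $M/2$ pairs with odd $j'$. Apply the second result with $\alpha=\delta/8$ and $\beta=1/(8n)$, and take a union bound over $m$ and the two families. For large $C_2$, the required indices exist for all $A$ with probability at least $3/4$. By Bernstein's inequality, the bound on the entries fails with probability at most $8M^2\exp(-c\zeta^2n) \le 8M^2\exp(-cn^{1/4})$. This is below $1/4$ when $\delta$ is small.
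\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $K$ be the tube defined by the matrix $G$ of Lemma~\ref{lem:sample}. We have $\e\theta/h \le \delta^2$, so Lemma~\ref{lem:tube} applies. It gives $\reach(K) \ge \tau$ by the choice of $C_1$, and
$$
w(K) \le C\sqrt{\log(w/\delta\tau)}+w/2 \le w
$$
by the assumption on $w$.

Consider any arrangement of $m \le m_0$ hyperplanes, with unit normals, and take $j,j'$ from Lemma~\ref{lem:sample}. Let $x,y$ be the ends of the arc $\Gamma(j+J)$, and $x',y'$ the ends of $\Gamma(j'+J)$. By Lemma~\ref{lem:tube}(c),
\begin{equation} \label{eq:lengths}
|\rho(x,y)-L_0| \le C\delta^{3/2}, \qquad |\rho(x',y')-L_1| \le C\delta^{3/2}.
\end{equation}
So both distances lie in $[1/4,1/3]$, and the second inequality in \eqref{eq:two pairs} follows from the definition of $\FF_A$.

For the first inequality, note that $P(t)=Gp(j+t)$ has norm at least $\sqrt n/2$ on $J$. By \eqref{eq:shortcut}, the angle between $\tilde P(t)$ and $P(t)$ is at most $\arcsin(w/(5\sqrt n))<\e$. Thus $\tilde P/\|\tilde P\|$ joins $x$ to $y$ in the interior of $K$ relative to the sphere. Inscribe in this curve a fine spherical polygon that also lies in the interior of $K$ and has no vertex on a hyperplane. A side of the polygon crosses only the hyperplanes that separate its ends, so there are at most $mS$ crossings in total. Two distinct hyperplanes meet in codimension two. Hence, after a small generic perturbation of the inner vertices, the polygon crosses the hyperplanes one at a time and defines a walk in the tessellation graph. By \eqref{eq:shortcut} and \eqref{eq:lengths},
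$$
\rho_A(x,y) \le S \le (1-5\delta)L_0 \le (1-4\delta)\rho(x,y).
$$

Finally, suppose that $\lambda\rho_A^r$ is $(\delta,\tau)$-accurate. Since $d_A \le \rho_A^r \le \rho_A$ and $\tau \le 1/4$, the bounds \eqref{eq:two pairs} give $\lambda(1-4\delta) \ge 1-\delta$ and $\lambda(1-\delta) \le 1+\delta$. This is impossible, because $(1-\delta)^2>(1+\delta)(1-4\delta)$. \qed

\section{Toward Theorem~\ref{thm:upper}: a three-point estimate} \label{sec:three}

From now on $A$ has independent $\NN(0,I_n)$ rows. In this section $K$ is any nonempty subset of $S^{n-1}$. For a triple $\x=(x,y,z) \in K^3$, consider the defects in the triangle inequality
$$
\Delta_A(\x)=\tfrac12\big(d_A(x,y)+d_A(y,z)-d_A(x,z)\big), \qquad \Delta(\x)=\tfrac12\big(d(x,y)+d(y,z)-d(x,z)\big).
$$
Then $\Delta_A$ is the proportion of hyperplanes that separate $y$ from both $x$ and $z$, and $\Delta=\E\Delta_A$. For $0<\ell \le 1/100$ and $0<\theta \le 4$, let
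$$
T(\ell,\theta)=\big\{\x \in K^3:\; d(x,y),\,d(y,z) \in [\ell,10\ell],\ \Delta(\x) \le \ell\theta^2\big\}.
$$
These triples have size about $\ell$ and turn by an angle $O(\theta)$. We also allow $\ell=\theta=1$, with the convention $T(1,1)=K^3$.

\begin{theorem}[Uniform control of the defects] \label{thm:three}
Let $\ell,\theta$ be as above, let $\e \in (0,1]$, and let
$$
m \ge C\e^{-3}\ell^{-3}\theta^{-4}w(K)^2.
$$
Then with probability at least $1-C\exp(-c\e^2\ell\theta^2m)$, one has
$$
|\Delta_A(\x)-\Delta(\x)| \le \e\ell\theta^2, \quad \x \in T(\ell,\theta).
$$
\end{theorem}

Since $\Delta_A(x,y,x)=d_A(x,y)$, the case $\ell=\theta=1$ contains a bound for pairs.

\begin{corollary}[Pairs] \label{cor:pairs}
Let $\e \in (0,1]$ and $m \ge C\e^{-3}w(K)^2$. Then $|d_A-d| \le \e$ on $K \times K$ with probability at least $1-C\exp(-c\e^2m)$. \qed
\end{corollary}

The proof combines chaining with a comparison between the small coordinates at a net point and the large coordinates of a perturbation. Both devices appear, for pairs, in \cite{OR}. Here they have to be adapted to the thin shape of the set of normals counted by $\Delta_A$, and we make the comparison on each set of indices separately to avoid a logarithmic loss.

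\subsection{Hyperplanes near the boundary}

Let $W=\{(X,Y,Z) \in \R^3:\sign X=\sign Z \ne \sign Y\}$. For $a \in \R^n$ write $a\cdot\x=(\ip{a}{x},\ip{a}{y},\ip{a}{z})$, and let $\psi_\x(a)$ be the indicator of $a\cdot\x \in W$. Thus $\Delta_A(\x)=\frac1m\sum_i\psi_\x(a_i)$. Let $D_\x(a)$ be the $\ell_\infty$ distance from $a\cdot\x$ to the boundary of $W$. Then
\begin{equation} \label{eq:flip}
\psi_\x(a) \ne \psi_{\x'}(a) \quad\text{implies}\quad D_\x(a) \le \|a\cdot\x-a\cdot\x'\|_\infty.
\end{equation}

\begin{lemma}[Boundary layer] \label{lem:boundary}
Let $\x \in T(\ell,\theta)$, and let $E$ be a subspace of dimension at most $6$ that contains $x,y,z$. Let $a \sim \NN(0,I_n)$ and $R=1+\|P_Ea\|$. Then
$$
\P\{D_\x(a) \le tR\} \le Ct(\theta+t/\ell), \quad t>0.
$$
\end{lemma}

\begin{proof}
For unit vectors $e,e' \in E$ with $|\ip{e}{e'}| \le 1/2$ we have
\begin{equation} \label{eq:slabs}
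\P\{|\ip{a}{e}| \le tR\} \le Ct, \qquad \P\{|\ip{a}{e}| \le tR,\ |\ip{a}{e'}| \le t'R\} \le Ctt'.
\end{equation}
Indeed, within the shell $j-1 \le \|P_Ea\|<j$ the corresponding subsets of $E$ have volumes at most $Ctj^6$ and $Ctt'j^6$, and the density is at most $\exp(-(j-1)^2/2)$.

If $D_\x(a) \le tR$, then some coordinate of $(X,Y,Z)=a\cdot\x$ is at most $tR$ in absolute value. This settles the case $\ell=\theta=1$.

In the other case, let $\alpha,\beta,\gamma$ be the angles $\pi d(x,y)$, $\pi d(y,z)$, $\pi d(x,z)$. Write
$$
x=y\cos\alpha+u\sin\alpha, \qquad z=y\cos\beta+v\sin\beta
$$
with unit vectors $u,v \in E$ orthogonal to $y$. Taking the inner product of these equations, we find
$$
\tfrac12\sin\alpha\,\sin\beta\,\|u+v\|^2=\cos\gamma-\cos(\alpha+\beta) \le (\alpha+\beta)\cdot2\pi\Delta(\x).
$$
Therefore $\|u+v\| \le C\theta$. Suppose that $D_\x(a) \le tR$. Up to a common change of sign, $X,Z \ge -tR$ and $Y \le tR$. Then
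$$
\ip{a}{u}=\frac{X-Y\cos\alpha}{\sin\alpha} \ge -\frac{CtR}{\ell},
$$
and the same holds for $\ip{a}{v}$. Since $|\ip{a}{u+v}| \le C\theta R$, both $|\ip{a}{u}|$ and $|\ip{a}{v}|$ are at most $t'R$ with $t'=C(\theta+t/\ell)$. So the second event in \eqref{eq:slabs} occurs for one of the pairs $(x,u)$, $(y,u)$, $(z,v)$. Their inner products lie between $0$ and $\sin(\pi/10)<1/2$, and the lemma follows.
\end{proof}

Let $\|\x-\x'\|$ be the largest of the three distances between corresponding points. Applying \eqref{eq:flip} and Lemma~\ref{lem:boundary} with $E$ spanned by both triples, we obtain for $\x \in T(\ell,\theta)$ that
\begin{equation} \label{eq:variance}
\P\{\psi_\x(a) \ne \psi_{\x'}(a)\} \le C\theta t \quad\text{whenever } \|\x-\x'\| \le t \le 2\ell\theta.
\end{equation}

After replacing $\e$ by a constant multiple, it is enough to prove Theorem~\ref{thm:three} with the error $C\e\ell\theta^2$ under the assumption $m \ge \e^{-3}\ell^{-3}\theta^{-4}w(K)^2$. Put
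$$
s=\e\ell\theta, \qquad k=\theta sm.
$$
The assumption becomes $w(K)^2 \le ks^2$, and the allowed error is $C\theta s$. Let $s_j=2^js$, and let $j_*$ be the first $j \ge 0$ with $s_j \ge \ell\theta$. Since $s_{j_*} \le 2\ell\theta \le 2$ and $w(K)^2 \ge 2/\pi$, we have $k4^{-j_*} \ge c$. By Sudakov's inequality \cite[Theorem~3.18]{LT}, there are $s_j$-nets $N_j \subseteq T(\ell,\theta)$ with
\begin{equation} \label{eq:nets}
\log|N_j| \le Cw(K)^2/s_j^2 \le Ck4^{-j}, \quad 0 \le j \le j_*.
\end{equation}

\subsection{Chaining down to the finest net}

\begin{lemma}[Defects on the net] \label{lem:net}
With probability at least $1-C\exp(-\e k)$, one has $|\Delta_A-\Delta| \le C\theta s$ on $N_0$.
\end{lemma}

\begin{proof}
Link each point of $N_j$ to a nearest point of $N_{j+1}$. Starting from $\x_0 \in N_0$ we get points $\x_j \in N_j$, and
$$
\psi_{\x_0}=\sum_{j<j_*}(\psi_{\x_j}-\psi_{\x_{j+1}})+\psi_{\x_{j_*}}.
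$$
The $j$-th term is determined by $\x_j$ and bounded by $1$. It is nonzero with probability at most $C\theta s2^j$. This follows from \eqref{eq:variance} for $j<j_*$, and from $\Delta \le \ell\theta^2$ for $j=j_*$.

Let $b_j=2^{-j/2}+(\e2^j)^{1/2}$, so that $b_j \le 3$ and $\sum_{j \le j_*}b_j \le C$. By Bernstein's inequality, for $B \ge 1$ the average of the $j$-th term over the rows of $A$ deviates from its mean by more than $B\theta sb_j$ with probability at most
$$
2\exp(-cBkb_j^22^{-j}) \le 2\exp\big(-cB(k4^{-j}+\e k)\big).
$$
Take $B$ to be a large constant. By \eqref{eq:nets}, the total probability of all these deviations is at most $2e^{-\e k}\sum_{j \le j_*}\exp(-k4^{-j}) \le Ce^{-\e k}$.
\end{proof}

\subsection{Perturbations of a net point}

\begin{lemma}[Few hyperplanes change their status] \label{lem:perturb}
Let $B$ be a sufficiently large constant, $q=\lceil Bk\rceil$, and $\x \in T(\ell,\theta)$. With probability at least $1-e^{-q}$, every $\x' \in K^3$ with $\|\x'-\x\| \le s$ has $\psi_{\x'}(a_i) \ne \psi_\x(a_i)$ for fewer than $q$ indices $i$.
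\end{lemma}

\begin{proof}
We may assume that $q \le m$. Let $E$ be the span of $x,y,z$, and let $V=\{v \in K-K:\|v\| \le s\}$. For a set $I$ of $q$ indices, define
$$
D_i=\big(D_\x(a_i)-s\|P_Ea_i\|\big)_+, \qquad U_I=\sup_{v \in V}\Big(\sum_{i \in I}\ip{P_{E^\perp}a_i}{v}^2\Big)^{1/2}.
$$
The variables $D_i$ depend only on the vectors $P_Ea_i$, so they are independent of $U_I$. If some $\x'$ as in the statement changes the value of $\psi$ for all $i \in I$, then \eqref{eq:flip} implies
\begin{equation} \label{eq:bad set}
\sum_{i \in I}D_i^2 \le 3U_I^2.
\end{equation}

For $t \ge s$, Lemma~\ref{lem:boundary} and the inequality $s \le \ell\theta$ give $\P\{D_i \le t\} \le C\theta t^2/s$. Hence
$$
\E\exp(-D_i^2/t^2) \le \sum_{j \ge 1}e^{-(j-1)^2}\,\P\{D_i \le jt\} \le C\theta t^2/s,
$$
and by Markov's inequality
$$
\P\Big\{\sum_{i \in I}D_i^2 \le qt^2\Big\} \le (C\theta t^2/s)^q.
$$
We use this conditionally on $U_I$, with $t^2=s^2+3U_I^2/q$. Chevet's inequality \cite[Theorem~3.20]{LT} gives $\E U_I \le C(w(V)+s\sqrt q) \le Cs\sqrt q$, since $w(V) \le 2w(K) \le 2s\sqrt k$. As $U_I$ is an $s$-Lipschitz function of $A$, Gaussian concentration yields $\E U_I^{2q} \le (Cs^2q)^q$. Therefore \eqref{eq:bad set} has probability at most $(C\theta s)^q$, with $C$ independent of $B$. The union bound over $I$ gives
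$$
(em/q)^q(C\theta s)^q \le (Ce/B)^q \le e^{-q}. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By \eqref{eq:nets}, for large $B$ the conclusion of Lemma~\ref{lem:perturb} holds for all $\x \in N_0$ with probability at least $1-e^{-k}$. Given $\x' \in T(\ell,\theta)$, choose $\x \in N_0$ within distance $s$. Then $|\Delta_A(\x')-\Delta_A(\x)| \le (q-1)/m \le B\theta s$, and $|\Delta(\x')-\Delta(\x)| \le C\theta s$ by \eqref{eq:variance}. Lemma~\ref{lem:net} finishes the proof, since $\e k=\e^2\ell\theta^2m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} by bisection} \label{sec:upper}

The reach enters through a result of Boissonnat, Lieutier and Wintraecken \cite[Theorem~1]{BLW}. In a closed set of reach at least $\tau$, two points at Euclidean distance $b<2\tau$ are joined by a path of length at most $2\tau\arcsin(b/2\tau)$. Since $\|x-y\| \le \pi d(x,y)$ and $\arcsin u \le u+u^3/5$ on $[0,1/2]$, this gives
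\begin{equation} \label{eq:excess}
0 \le e(x,y):=\rho(x,y)-d(x,y) \le d(x,y)^3/\tau^2 \quad\text{whenever } d(x,y) \le \tau/4.
\end{equation}
As $K$ is compact and connected, $\rho$ is finite and shortest paths exist.

Put
$$
r=c_0\tau\sqrt\delta, \qquad \eta=r^2/\tau=c_0^2\tau\delta,
$$
where $c_0 \le 1/100$ will be chosen at the end. The constants in the theorem may depend on $c_0$, but those in the deterministic estimates below do not. The assumption on $m$ reads $m \ge C\tau^4r^{-7}w(K)^2$ with $C$ as large as we wish. In particular $r \ge 1/m$.

\subsection{Control of all scales}

\begin{lemma}[The good event] \label{lem:good}
With probability at least $1-\exp(-c\tau^2\delta^3m) \ge 1-\delta/2$, the following holds. First, $|d_A-d| \le \eta$ on $K \times K$. Second, for every $L \in [r/2,\tau/20]$ and every triple in $K$ with $d(x,y),d(y,z) \in [L/5,L]$,
\begin{equation} \label{eq:good}
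|\Delta_A-\Delta| \le \Big(\frac{r}{2L}\Big)^{7/3}\Big(\Delta+\frac{L^3}{\tau^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\eta^{-3} \le \tau^4r^{-7}$, the first statement follows from Corollary~\ref{cor:pairs}, with failure probability at most $C\exp(-c\tau^2\delta^2m)$.

Apply Theorem~\ref{thm:three} to all pairs of integer powers of two $\ell \in [r/20,\tau/100]$ and $\theta \in [\ell/\tau,4]$, with $\e=\frac14(r/20\ell)^{7/3}$. We have
$$
\e^{-3}\ell^{-3}\theta^{-4} \le C\tau^4r^{-7}, \qquad \e^2\ell\theta^2 \ge c\tau\delta^{7/3}.
$$
There are at most $C\log^2(2/\delta)$ such pairs. Since $\tau^2\delta^3m \ge C\delta^{-1/2}$ with $C$ large, the union bound gives the stated probability.

Given $L$ and a triple as in the statement, choose a power of two $\ell \in (L/10,L/5]$. Let $\theta$ be the smallest power of two with $\theta \ge \ell/\tau$ and $\ell\theta^2 \ge \Delta$. Then $\theta \le 4$, because $\Delta \le d(x,y) \le 10\ell$. The triple belongs to $T(\ell,\theta)$, and $\ell\theta^2 \le 4(\Delta+L^3/\tau^2)$. This gives \eqref{eq:good}.
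\end{proof}

We assume this event in the next two subsections. When $\Delta$ is of order $L^3/\tau^2$, the error in \eqref{eq:good} is of order $r^{7/3}L^{2/3}/\tau^2$. Such errors add up well.

\begin{lemma}[Summation over scales] \label{lem:sum}
Suppose an interval of length at most $\tau$ is split repeatedly. Suppose that each piece that gets split has length $L \ge r/2$, and that its two parts have lengths at most $2L/3$. Then the sum of $r^{7/3}L^{2/3}/\tau^2$ over all the pieces that get split is at most $C\eta$.
\end{lemma}

\begin{proof}
Each term is the integral of the constant $(r/\tau)^2(r/L)^{1/3}$ over its piece. The lengths of the split pieces that contain a given point decrease geometrically and stay at least $r/2$. So the integrands add up to at most $C(r/\tau)^2$ almost everywhere.
\end{proof}

\subsection{Chains are not too short}

Call a sequence of points of $K$ a {\em chain} if consecutive points satisfy $d_A \le r$. Its length is the sum of these distances. For a chain $\gamma$ from $x$ to $z$ of length $L \le \tau/20$, define
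$$
H(\gamma)=e(x,z)-\big(L-d_A(x,z)\big).
$$
Since $d_A(x,z) \le L$ and $d(x,z) \le L+\eta$, it follows from \eqref{eq:excess} that
\begin{equation} \label{eq:crude}
H(\gamma) \le e(x,z) \le (L+\eta)^3/\tau^2.
\end{equation}

If $L \ge 6r$, some point $y$ of the chain splits it into chains $\gamma_1,\gamma_2$ with lengths in $[L/3,2L/3]$. We claim that
\begin{equation} \label{eq:recursion}
H(\gamma)_+ \le H(\gamma_1)_++H(\gamma_2)_++Cr^{7/3}L^{2/3}/\tau^2.
\end{equation}
Here $\eta \le L/600$, so \eqref{eq:crude} gives $e(x,z) \le 2L^3/\tau^2 \le L/200$. If $d(x,y)$ or $d(y,z)$ is less than $L/5$, then
$$
d_A(x,z) \le L/5+\eta+2L/3 \le 0.9L,
$$
and so $H(\gamma) \le 0$.

Otherwise \eqref{eq:good} applies to $(x,y,z)$. Let $\Delta'=\min(\Delta,L^3/\tau^2)$. The triangle inequality for $\rho$ and the bound $e(x,z) \le 2L^3/\tau^2$ together give
$$
e(x,z) \le e(x,y)+e(y,z)+2\Delta'.
$$
Since $d_A(x,z)=d_A(x,y)+d_A(y,z)-2\Delta_A$, we obtain
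$$
H(\gamma) \le H(\gamma_1)+H(\gamma_2)+2(\Delta'-\Delta_A).
$$
With $\kappa=(r/2L)^{7/3} \le 1$, inequality \eqref{eq:good} yields
$$
\Delta_A \ge (1-\kappa)\Delta-\kappa L^3/\tau^2 \ge \Delta'-2\kappa L^3/\tau^2.
$$
This proves \eqref{eq:recursion}.

Split $\gamma$ until all pieces are shorter than $6r$. There are at most $1+L/(2r)$ final pieces, and each has $H \le Cr^3/\tau^2$ by \eqref{eq:crude}. Then \eqref{eq:recursion} and Lemma~\ref{lem:sum} give $H(\gamma) \le C\eta$. Since $|d_A-d| \le \eta$, we conclude that $\rho(x,z) \le L+C\eta$.

A chain of arbitrary length $L$ can be cut into at most $1+40L/\tau$ chains of length at most $\tau/20$. So its ends satisfy $\rho \le L+C\eta(1+L/\tau)$. Applying this to a shortest chain in the case $\rho_A^r \le \rho$, we get
\begin{equation} \label{eq:from below}
\rho_A^r \ge \rho-C\eta(1+\rho/\tau) \quad\text{on } K \times K.
\end{equation}

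\subsection{Chains along shortest paths}

Consider a shortest path in $K$ between points $x_0,z_0$ with $\rho(x_0,z_0) \le \tau/20$. Bisect it repeatedly, until the ends of each piece are at intrinsic distance less than $r/2$. The division points form a chain, since $r/2+\eta \le r$.

Suppose a piece with ends $x,z$ and $L=\rho(x,z)$ is bisected at $y$. By \eqref{eq:excess}, the distances $d(x,y)$ and $d(y,z)$ lie in $[L/4,L/2]$, and $2\Delta \le e(x,z) \le L^3/\tau^2$. Hence \eqref{eq:good} gives $\Delta_A \le \Delta+Cr^{7/3}L^{2/3}/\tau^2$. Summing over all bisections and using Lemma~\ref{lem:sum}, we see that the length of the chain is
$$
d_A(x_0,z_0)+2\sum\Delta_A \le d(x_0,z_0)+2\sum\Delta+C\eta \le \rho(x_0,z_0)+C\eta.
$$
The last step holds because $d(x_0,z_0)+2\sum\Delta$ is the sum of the distances $d$ between consecutive division points. Cutting a longer shortest path into pieces, we obtain
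\begin{equation} \label{eq:from above}
\rho_A^r \le \rho+C\eta(1+\rho/\tau) \quad\text{on } K \times K.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

(a) The error in \eqref{eq:from below} and \eqref{eq:from above} equals $Cc_0^2\delta(\tau+\rho)$, which is at most $\delta\max(\rho,\tau)$ if $c_0$ is small. The statement on shortcuts follows from $\rho_A \ge \rho_A^r$.

(b) Fix a shortest path from $x$ to $y$. By Crofton's formula, each hyperplane meets it in $\rho(x,y)$ points on average. Almost surely these $m$ sets of points are finite and avoid $x,y$, and by independence they are disjoint. So the path defines a walk in the tessellation graph, and $\E\rho_A(x,y) \le \rho(x,y)$. Since the event in (a) fails with probability at most $\delta/2$,
$$
\E|\rho_A-\rho| \le 2\E(\rho-\rho_A)_+ \le 2\delta\max(\rho,\tau)+\delta\rho.
$$
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:detours} on detours} \label{sec:detours}

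We use the curve of Section~\ref{sec:tube} with very fine waves. Among its many wavy sides, one will lie almost inside the first hyperplane and weave through it about $m$ times.

Take $N=m$, $\theta=h=1/(4m)$, $M=2m^5$, $n=2M$, $G=\sqrt n\,\Id$ and $\e=0$. By Lemma~\ref{lem:tube}, the curve $K=\Gamma$ has reach at least $c$ and mean width at most $C\sqrt{\log m}$. Let $\delta_1$ be a small absolute constant to be chosen below. By Corollary~\ref{cor:pairs}, for large $m$ we have $|d_A-d| \le \delta_1$ on $K \times K$ with probability at least $1-C\exp(-cm)$.

\subsection{An exceptional side}

For an even $j$ and $t \in J$, write
$$
X_i(t)=\ip{a_i}{p(j+t)}=(1-t)\xi_i+t\xi_i'+\phi(t)\xi_i''.
$$
The coefficients are independent standard normal variables, and they are independent for different even $j$. Almost surely the functions $X_i$ have finitely many zeros, and no two of them share a zero.

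Call the middle half of an interval $[kh,(k+1)h]$ its {\em core}. On the core one has $(-1)^k\phi \ge 3\mu/8$. Fix at least $m/3$ non-overlapping pairs of consecutive such intervals inside $[3/8,5/8]$. Consider the following conditions.
\begin{enumerate}[(i)]
\item $|\xi_1|,|\xi_1'| \le \mu/4$ and $\xi_1'' \ge 1$.
\item Each of $X_2,\dots,X_m$ either has no zero in $J$ or is strictly monotone on $J$.
\item For at least $c_2m$ of the pairs, both cores contain two distinct zeros of the product $X_2\cdots X_m$ in their interiors.
\end{enumerate}

Condition (i) has probability at least $c\mu^2 \ge cm^{-4}$ and is independent of the other two. It implies that $X_1$ has sign $(-1)^k$ on the $k$-th core.

If (ii) fails for $X_i$, then both $X_i$ and its derivative vanish somewhere in $J$. This forces $|\xi_i'-\xi_i| \le 2\theta|\xi_i''|$ and $|\xi_i| \le 3\theta|\xi_i''|$, an event of probability at most $C\theta^2$. So (ii) fails with probability at most $C/m$.

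By Lemma~\ref{lem:tube}(a), a function $X_i$ has opposite signs at the ends of a given core with probability at least $c/m$. Dividing the indices $2,\dots,m$ into four nearly equal groups, we see that a given pair has the property in (iii) with probability at least $c$. The number of such pairs is at most $m$, and its mean is at least $2c_2m$ for a suitable $c_2$. So (iii) has probability at least $c_2$.

Thus the three conditions hold together with probability at least $cm^{-4}$. There are $m^5$ even values of $j$, so with probability at least $1-\exp(-cm)$ they hold for some $j$. Fix such a $j$.

\subsection{Counting the edges of a path}

Let $x=\Gamma(j+3/8)$ and $y=\Gamma(j+5/8)$. Between these points $\Gamma$ is within $C/m$ of a great arc in the $C^1$ sense. Hence $\rho(x,y) \le d(x,y)+C/m \le 1/3$. Suppose that a path in the tessellation graph joins $\sign Ax$ to $\sign Ay$ with at most $m(\rho(x,y)+\delta_1)$ edges.

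If $z \in K$ and $\sign Az$ is a vertex of this path, then $d_A(x,z)+d_A(z,y) \le \rho(x,y)+\delta_1$. For large $m$ this gives
$$
d(x,z)+d(z,y) \le d(x,y)+4\delta_1.
$$
So the distance from $z$ to the great arc between $x$ and $y$ is bounded by a quantity that tends to zero with $\delta_1$. By Lemma~\ref{lem:tube}(a), for small $\delta_1$ we have $z \in \Gamma(j+J)$.

By (ii), the signs of $X_2,\dots,X_m$ partition $J$ into consecutive intervals $J_0,J_1,\dots$, and the sign patterns on $J_k$ and $J_{k'}$ differ in exactly $|k-k'|$ places. Every vertex of the path therefore has an index $k$. Each edge either changes the index by one or changes the first sign. There are at least $m\,d_A(x,y)-1$ edges of the first kind. The path visits all indices between those of $x$ and $y$, and its first visits to them come in increasing order.

For each pair in (iii), both cores contain a whole interval $J_k$, and by (i) the function $X_1$ has opposite constant signs on these two intervals. The first sign must change between the first visits to them. So there are at least $c_2m$ edges of the second kind, and the total number of edges is at least
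$$
m\,d_A(x,y)-1+c_2m \ge m\big(\rho(x,y)-2\delta_1+c_2\big).
$$
If $\delta_1<c_2/3$, this is a contradiction. Hence $\rho_A(x,y)>\rho(x,y)+\delta_1$, and Theorem~\ref{thm:detours} is proved. \qed

\begin{thebibliography}{99}

\bibitem{AL} E. Arias-Castro, T. Le Gouic, {\em Unconstrained and curvature-constrained shortest-path distances and their approximation}, arXiv:1706.09441.

\bibitem{BSLT} M. Bernstein, V. de Silva, J. Langford, J. Tenenbaum, {\em Graph approximations to geodesics on embedded manifolds}, technical report, Stanford University, 2000.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, {\em Learnability and the Vapnik--Chervonenkis dimension}, J. ACM 36 (1989), 929--965.

\bibitem{BLW} J.-D. Boissonnat, A. Lieutier, M. Wintraecken, {\em The reach, metric distortion, geodesic convexity and the variation of tangent spaces}, J. Appl. Comput. Topol. 3 (2019), 29--58.

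\bibitem{DMS} S. Dirksen, S. Mendelson, A. Stollenwerk, {\em Sharp estimates on random hyperplane tessellations}, SIAM J. Math. Data Sci. 4 (2022), 1396--1419.

\bibitem{DS} S. Dirksen, N. Q. D. Strachan, {\em A resolution of the Gaussian hyperplane tessellation conjecture on the sphere}, arXiv:2508.05194.

\bibitem{Fed} H. Federer, {\em Curvature measures}, Trans. Amer. Math. Soc. 93 (1959), 418--491.

\bibitem{GJ} P. Goldberg, M. Jerrum, {\em Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning 18 (1995), 131--148.

\bibitem{LT} M. Ledoux, M. Talagrand, {\em Probability in Banach spaces}, Springer, 1991.

\bibitem{OR} S. Oymak, B. Recht, {\em Near-optimal bounds for binary embeddings of arbitrary sets}, arXiv:1512.04433.

\bibitem{PV} Y. Plan, R. Vershynin, {\em Dimension reduction by random hyperplane tessellations}, Discrete Comput. Geom. 51 (2014), 438--461.

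\bibitem{TSL} J. Tenenbaum, V. de Silva, J. Langford, {\em A global geometric framework for nonlinear dimensionality reduction}, Science 290 (2000), 2319--2323.

\end{thebibliography}

\end{document}
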